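# Worst-Case Round-Trip Efficiency of Optimally Coordinated Storage Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimally coordinated storage devices may charge one another, so the same energy can suffer several round-trip losses before it reaches the load. This paper determines how low the efficiency of the whole fleet can become. We consider $M$ devices on one bus, without self-discharge and under positive marginal prices. The devices start at a common state of charge and return to it. If each has round-trip efficiency $\eta$, the fleet returns at least the fraction $\eta^{2^M-1}$ of the energy it absorbs, for any horizon and any time-varying power limits. If the limits are constant and all devices have the same ratio of filling time to emptying time, the guarantee improves to $\eta^{2M-1}$. Both bounds are sharp for every $M$, and we obtain their sharp forms for unequal efficiencies. For unequal initial states, they hold up to an additive term that does not depend on the horizon.

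**Note to Practitioners**—A storage fleet is often assigned an efficiency between those of its best and worst members. Under cost-optimal dispatch this can be too optimistic, because fast devices act as buffers for slow ones. We give guarantees that need neither a load forecast nor a simulation. They describe the worst case rather than typical operation, and they are much weaker when devices are connected only part of the time.

**Index Terms**—Cross-charging, energy storage, multi-period dispatch, round-trip efficiency, supermodularity.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $A,\ R$ | Energy absorbed and returned by the fleet. |
| $c_{i,t},\ d_{i,t}$ | Charging and discharging limits of device $i$ in period $t$. |
| $K_i$ | Energy that device $i$ can deliver when full. |
| $M,\ T$ | Numbers of storage devices and periods. |
| $p_{i,t},\ s_t$ | Power injected by device $i$ and by the fleet. |
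| $z_{i,t}$ | State of charge (SOC) at instant $t$, the end of period $t$. |
| $\eta_i$ | Round-trip efficiency of device $i$. |
| $\lambda_t,\ \mu_{i,t}$ | Marginal price, and marginal value of energy in device $i$. |

## I. INTRODUCTION

Storage is coordinated with generators in order to move energy from cheap periods to expensive ones. Wu, Yang, Stoorvogel, and Stoustrup [1] formulate this task for several lossy devices and solve it by distributed algorithms. Their model assigns no cost to storage. They justify this by following one kilowatt-hour from a generator into a device and out again at peak time, so that the generator pays for one round-trip loss. With several devices, however, the energy leaving one device may enter another. How many losses can an optimal schedule pay on the same energy? In other words, what is the round-trip efficiency of the fleet?

Transfers between devices are known as cross-charging. The closest earlier work is by Zachary *et al.* [2], who show by example that cross-charging can be necessary and identify demand patterns for which it is not. A scheduling rule that allows it is developed in [3]. The authors of [4] compute the losses of a heterogeneous fleet exactly, for one discharge and recovery cycle without cross-charging. Partial availability is treated in [5], again without cross-charging. Simulations in [6] show that two storage technologies need not follow a merit order. A separate line of work asks when a single device charges and discharges at the same time [7], [8]. That cannot happen under the positive prices assumed here. To our knowledge, no earlier work gives a horizon-independent lower bound on the efficiency of an optimal fleet schedule when cross-charging is allowed.

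It is not obvious that such a bound exists. A price-taking fleet makes no loss, so its efficiency is at least the ratio of the lowest price to the highest. But with only two devices, every price vector that supports a given schedule may have a spread exponential in the horizon (Section V).

We show that the efficiency is nevertheless bounded in terms of the device efficiencies alone, provided that prices are positive and the devices start and end at a common SOC. For arbitrary power limits the worst case has $2^M-1$ losses, in the pattern of the Tower of Hanoi. For constant limits with a common ratio of filling time to emptying time it has $2M-1$ losses, as energy passes from the fastest device to the slowest and back. For constant limits with unequal ratios, we obtain the exact answer only for $M\le2$.

Section II recalls the optimality conditions of one device, and Section III poses the problem. Section IV presents the bounds. Two examples follow in Section V, and Section VI concludes. The appendices contain the proof of Theorem 1 and the worst-case instances.

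## II. PRELIMINARIES

We write $[x]_+=\max\{x,0\}$, use a prime for transposition, and take the period length as the unit of time.

We use the storage model of [1], allowing the power limits to vary with time. Device $i$ has capacity $E_i^{\max}>0$, discharging efficiency $\eta_i^+$, and charging efficiency $\eta_i^-$. Put $\eta_i=\eta_i^+\eta_i^-\in(0,1)$ and $K_i=\eta_i^+E_i^{\max}$. Its injection is $p_{i,t}=p^+_{i,t}-p^-_{i,t}$, where

$$0\le p^+_{i,t}\le d_{i,t},\qquad 0\le p^-_{i,t}\le c_{i,t},\tag{1a}$$

$$K_i(z_{i,t}-z_{i,t-1})=\eta_ip^-_{i,t}-p^+_{i,t},\tag{1b}$$

$$0\le z_{i,t}\le1,\qquad z_{i,T}=z_{i,0},\tag{1c}$$

and $z_{i,0}$ is given. A schedule is a *best response* to $\lambda\in\mathbb R^T$ if it maximizes the profit $\sum_t\lambda_tp_{i,t}$ subject to (1). The following conditions are standard; see, e.g., [9].

*Lemma 1:* Let $\lambda_t>0$ for all $t$. A feasible schedule is a best response if and only if there exist $\mu_{i,t}>0$ such that

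$$\lambda_t>\mu_{i,t}\Rightarrow p^+_{i,t}=d_{i,t},\qquad \lambda_t<\mu_{i,t}\Rightarrow p^+_{i,t}=0,\tag{2a}$$

$$\lambda_t<\eta_i\mu_{i,t}\Rightarrow p^-_{i,t}=c_{i,t},\qquad \lambda_t>\eta_i\mu_{i,t}\Rightarrow p^-_{i,t}=0,\tag{2b}$$

$$\mu_{i,t+1}>\mu_{i,t}\Rightarrow z_{i,t}=1,\qquad \mu_{i,t+1}<\mu_{i,t}\Rightarrow z_{i,t}=0.\tag{2c}$$

In particular, a best response never charges and discharges in the same period.

*Proof:* Drop the index $i$. By (1b) and summation by parts, for every $\mu\in\mathbb R^T$ the profit is at most

$$\sum_t\big(d_t[\lambda_t-\mu_t]_++c_t[\eta\mu_t-\lambda_t]_+\big)+K\sum_{t<T}[\mu_{t+1}-\mu_t]_++K(\mu_1-\mu_T)z_0,\tag{3}$$

with equality exactly when (2) holds. By linear programming duality, the minimum of (3) equals the maximal profit. Replacing $\mu_t$ by $\max\{\mu_t,\epsilon\}$, where $0<\epsilon<\min_t\lambda_t$, preserves (2). Finally, $p^+_tp^-_t>0$ would give $\mu_t\le\lambda_t\le\eta\mu_t$, which is impossible. ∎

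## III. PROBLEM FORMULATION

Let $\mathcal M=\{1,\dots,M\}$ index the storage devices, and let $s_t=\sum_{i\in\mathcal M}p_{i,t}$. The coordination problem of [1], in its convex form, is

$$\mathbf P:\quad\min\ \sum_{t}\sum_{g}C_g(x_{g,t})\quad\text{s.t.}\quad\sum_gx_{g,t}+s_t=D_t\quad\forall t,\tag{4}$$

together with (1) and the output and ramping limits of the generators. Here $x_{g,t}$ is the output of generator $g$, $C_g$ is a strictly convex quadratic cost, and $D_t$ is the load.

The energy absorbed and returned by the fleet is

$$A=\sum_t[-s_t]_+,\qquad R=\sum_t[s_t]_+ .\tag{5}$$

These are the valley filled and the peak removed when the native load is replaced by the net load. The *fleet efficiency* is $R/A$. Our goal is to find its infimum over optimal solutions of $\mathbf P$.

We assume that the multipliers $\lambda_t$ of the balance constraints can be chosen positive. This holds, for example, if in each period some generator with positive marginal cost could lower its output without violating its own constraints. Some such assumption is needed, since at negative prices (1) lets a device absorb energy and return none.

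### A. Equivalent Formulation by Supporting Prices

A fleet schedule is *supported* if all devices give best responses to one vector of positive prices.

*Lemma 2:* The storage schedule in an optimal solution of $\mathbf P$ with positive multipliers is supported. Conversely, every supported schedule is optimal, with positive multipliers, in an instance with one generator that could serve the load alone. All optimal solutions of that instance have the same $s$.

*Proof:* The first claim holds because the Lagrangian separates over devices. For the converse, scale the supporting prices so that $D_t:=\lambda_t+s_t>0$ for all $t$. Take one generator with cost $x^2/2$, minimum output zero, and sufficiently wide other limits. Then $x_t=\lambda_t$ satisfies the optimality conditions, and $x$ is unique by strict convexity. ∎

It therefore suffices to study supported schedules.

## IV. BOUNDS ON FLEET EFFICIENCY

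Let $\eta_{(1)}\le\dots\le\eta_{(M)}$ be the sorted efficiencies, and define

$$\rho_{\exp}=\prod_{i=1}^M\eta_{(i)}^{\,2^{M-i}},\qquad\rho_{\rm lin}=\eta_{(M)}\prod_{i=1}^{M-1}\eta_{(i)}^{\,2}.\tag{6}$$

For equal efficiencies these are $\eta^{2^M-1}$ and $\eta^{2M-1}$.

*Theorem 1:* For arbitrary limits $c_{i,t},d_{i,t}\ge0$, every supported schedule satisfies

$$R\ge\rho_{\exp}A-\sum_{i}K_i|z_{i,0}-\bar z|\qquad\text{for every }\bar z\in\mathbb R.\tag{7}$$

In particular, $R\ge\rho_{\exp}A$ if all initial SOCs are equal.

The proof is in Appendix A. It constructs artificial prices of bounded spread, which depend only on the *order* of the values $\mu_{i,t}$. The schedule need not be optimal at these prices, but the fleet still breaks even when the initial SOCs are equal.

### A. Special Case with Matched Power Limits

Suppose that the limits $c_i,d_i>0$ are constant. Device $i$ empties in time $\tau_i=K_i/d_i$ and fills in time $K_i/(\eta_ic_i)$. We call the fleet *matched* if the ratio of these times is the same for all devices, that is,

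$$\eta_ic_i/d_i=\gamma\qquad\forall i\in\mathcal M.\tag{8}$$

Capacities, durations, and efficiencies may all differ. Condition (8) covers equal efficiencies with symmetric limits at the grid connection. It also covers arbitrary efficiencies with symmetric limits on the battery side. A similar condition appears in [4].

*Theorem 2:* Every supported schedule of a matched fleet satisfies

$$R\ge\rho_{\rm lin}A-2(M-1)\sum_iK_i .\tag{9}$$

If all initial SOCs are equal, then $R\ge\rho_{\rm lin}A$.

We prove this by removing the device of shortest duration, and first compare that device with any other. Put $a_{i,t}=p^-_{i,t}/c_i$ and $b_{i,t}=p^+_{i,t}/d_i$, so that

$$\tau_i(z_{i,t}-z_{i,t-1})=\gamma a_{i,t}-b_{i,t}.\tag{10}$$

Write $i\succ l$ in period $t$ if both $\mu_{i,t}>\mu_{l,t}$ and $\eta_i\mu_{i,t}>\eta_l\mu_{l,t}$. By (2a) and (2b):

- If $i\succ l$, then $a_{i,t}\ge a_{l,t}$ and $b_{i,t}\le b_{l,t}$.
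- If $i$ charges while $l$ discharges, then $\mu_{l,t}\le\lambda_t\le\eta_i\mu_{i,t}$, and hence $i\succ l$.

An *$(i,l)$-run* is a maximal interval $\{t_0+1,\dots,t_1\}$ of periods in which $i\succ l$. It is *active* if in one of these periods $i$ charges while $l$ discharges. It is *regular* if $0<t_0<t_1<T$, or if $z_{i,0}=z_{l,0}$.

*Lemma 3:* Let $\tau_k\le\tau_j$, and consider an active regular run.

1. In a $(k,j)$-run, $k$ is full at $t_0$ unless $t_0=0$, and empty at $t_1$ unless $t_1=T$.
2. In a $(j,k)$-run, $k$ is empty at $t_0$ unless $t_0=0$, and full at $t_1$ unless $t_1=T$.

*Proof:* Consider an $(i,l)$-run. The relation $i\succ l$ says that $\mu_i/\mu_l$ exceeds a fixed threshold. Thus (2c) gives

$$t_0>0\ \Rightarrow\ z_{i,t_0}=1\text{ or }z_{l,t_0}=0,\qquad t_1<T\ \Rightarrow\ z_{i,t_1}=0\text{ or }z_{l,t_1}=1.\tag{11}$$

Together with regularity and (1c), this yields $z_{i,t_0}\ge z_{l,t_0}$ and $z_{i,t_1}\le z_{l,t_1}$. Hence the changes of SOC over the run satisfy $\Delta_i\le\Delta_l$. Since the run is active, summing (10) gives $\tau_i\Delta_i>\tau_l\Delta_l$.

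In a $(k,j)$-run we obtain $\tau_k\Delta_j\ge\tau_k\Delta_k>\tau_j\Delta_j$, so $\Delta_j<0$. Then $j$ is neither empty at $t_0$ nor full at $t_1$, and (11) proves the first claim. In a $(j,k)$-run we obtain $\tau_j\Delta_j>\tau_k\Delta_k\ge\tau_k\Delta_j$, so $\Delta_j>0$. Then $j$ is neither full at $t_0$ nor empty at $t_1$, and (11) proves the second claim. ∎

*Proof of Theorem 2:* We use induction on $M$. For $M=1$ we have $R=\eta_1A$. For $M>1$, let $k$ have the smallest $\tau_k$, and put $\eta=\eta_k$. The other devices form a matched fleet whose schedule is supported by the same prices. Denote its injection by $\hat s$ and its totals by $\hat A,\hat R$.

Call $t$ an *import period* if $p_{k,t}<0<\hat s_t$, and an *export period* if $\hat s_t<0<p_{k,t}$. Define

$$X=\sum_{\text{import }t}\min\{-p_{k,t},\hat s_t\},\qquad Y=\sum_{\text{export }t}\min\{p_{k,t},-\hat s_t\}.$$

Write the total charge of $k$ as $G+X$ and its total discharge as $U+Y$. Then

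$$A=\hat A-Y+G,\qquad R=\hat R-X+U,\qquad X\le\hat R,\qquad Y\le\hat A.\tag{12}$$

Since $k$ returns to its initial state, $U+Y=\eta(G+X)$. We may thus define

$$\delta=U-\eta X=\eta G-Y.\tag{13}$$

The main step is to bound $\delta$ from below.

Let $t$ be an import period and $t^*$ an export period. Since $\hat s_t>\hat s_{t^*}$, some $j\ne k$ has $p_{j,t}>p_{j,t^*}$. At least one of two cases occurs.

- *Case 1: $b_{j,t}>b_{j,t^*}$.* Device $j$ discharges in period $t$, so $t$ lies in an active $(k,j)$-run. Also $b_{j,t^*}<1$, so $\mu_{j,t^*}\ge\lambda_{t^*}\ge\mu_{k,t^*}$. Hence $t^*$ is outside that run.
- *Case 2: $a_{j,t}<a_{j,t^*}$.* Device $j$ charges in period $t^*$, so $t^*$ lies in an active $(j,k)$-run. Also $a_{j,t}<1$, so $\eta_j\mu_{j,t}\le\lambda_t\le\eta_k\mu_{k,t}$. Hence $t$ is outside that run.

In both cases an endpoint of the run separates $t$ from $t^*$. If the run is regular, Lemma 3 shows that at this instant $k$ is empty when $t<t^*$, and full when $t^*<t$.

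List the import and export periods in time order. Between each two consecutive ones of different type, cut the horizon at such an instant. A resulting block that contains an import period contains no export period; call it an import block.

Suppose that the initial SOCs are equal, so that all runs are regular. Each import block starts at instant $0$ or with $k$ full, and ends at instant $T$ or with $k$ empty. Since $z_{k,T}=z_{k,0}$, the SOC of $k$ has no net increase over the block. The discharge of $k$ in the block is therefore at least $\eta$ times its charge. All this discharge counts toward $U$, and all of $X$ is charged in import blocks. Hence $\delta\ge0$.

For general initial SOCs, each $j$ has at most one run with $k$ that starts at $0$ and at most one that ends at $T$. So at most $2(M-1)$ cuts come from irregular runs. Each borders one import block, over which $k$ gains at most $K_k$. Hence $\delta\ge-2(M-1)K_k$.

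Finally, (12) and (13) give

$$R=\hat R-(1-\eta)X+\delta\ge\eta\hat R+\delta,\qquad \eta A=\eta\hat A+(1-\eta)Y+\delta\le\hat A+\delta.$$

Write the induction hypothesis as $\hat R\ge\hat\rho\hat A-\hat B$, where $\hat\rho\le1$, and $\hat B=0$ for equal initial SOCs. Then

$$R\ge\eta^2\hat\rho A+(1-\eta\hat\rho)\delta-\eta\hat B.$$

Since $\eta^2\hat\rho\ge\rho_{\rm lin}$, both claims follow from the bounds on $\delta$. ∎

### B. Sharpness

*Theorem 3:* Fix $M$, efficiencies $\eta_i\in(0,1)$, and $\epsilon>0$. There are instances of $\mathbf P$ with one generator, positive multipliers, and initially empty devices, in which every optimal solution has $A>0$ and the following hold.

1. In one instance, each device is in every period either disconnected or available at a fixed rating, and $R/A\le\rho_{\exp}+\epsilon$.
2. In another, the fleet is matched with any prescribed $\gamma>0$, and $R/A\le\rho_{\rm lin}+\epsilon$.

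The instances are constructed in Appendix B.

*Remark 1:* Theorems 1–3 give both infima exactly for equal initial SOCs. For $M\le2$ the two constants coincide, so the worst case is also settled for constant limits that are not matched. For unmatched constant limits and $M\ge3$, we have shown only that the infimum lies in $[\rho_{\exp},\rho_{\rm lin}]$.

*Remark 2:* The additive terms in (7) and (9) do not depend on $T$. For fixed capacities and any initial SOCs, the guarantees therefore hold in the limit $A\to\infty$.

## V. CASE STUDIES

Both examples use two devices with $\eta_i^+=1$ and $\eta_i^-=0.8$, and can be checked by hand with Lemma 1.

The first fleet is matched and initially empty. Device 1 has $K_1=40$ and $c_1=d_1=50$. Device 2 has $K_2=100$ and $c_2=d_2=10$. The schedule in Table I satisfies (2) with $\mu_{2,t}=100$ throughout, and with $\mu_{1,t}=80$ up to hour 6 and $125$ afterward. It is optimal for one generator with cost $x^2/2$ and the load shown.

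**TABLE I. An optimal schedule with cross-charging**

| Hour | 1 | 2–5 | 6 | 7 | 8–9 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| $D_t$ | 4 | 80 | 4 | 175 | 100 | 100 | 157.4 |
| $\lambda_t$ | 64 | 80 | 64 | 125 | 100 | 100 | 125 |
| $p_{1,t}$ | −50 | 10 | −50 | 40 | −10 | −8 | 22.4 |
| $p_{2,t}$ | −10 | −10 | −10 | 10 | 10 | 8 | 10 |

The fleet absorbs $120$ and returns $82.4$. Its efficiency is $68.7\%$, although each device has efficiency $80\%$. The guarantee of Theorem 2 is $51.2\%$.

The second example shows why the true prices cannot be used to prove Theorem 1. Both devices have $K_i=100$ and start full, with $(c_1,d_1)=(50,10)$ and $(c_2,d_2)=(10,50)$. They repeat the five-hour block in Table II.

**TABLE II. Block $n$ of a schedule that needs growing prices**

| Hour | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\lambda_t/1.25^n$ | 125 | 100 | 80 | 125 | 100 |
| $p_{1,t}$ | 10 | 5 | −18.75 | 4 | −5 |
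| $p_{2,t}$ | 15 | −5 | −10 | 1 | −5 |

Conditions (2) hold with $\mu_{2,t}/1.25^n=125$, and with $\mu_{1,t}/1.25^n=100$ in hours 1–3 and $125$ in hours 4–5.

Now take *any* supporting prices. By (2c), $\mu_2$ is constant within a block, and $\mu_1$ never decreases because device 1 is never empty. In hours 2 and 4 both devices operate strictly within their limits. This forces $\mu_1=0.8\mu_2$ in hour 2 and $\lambda=\mu_1=\mu_2$ in hour 4. The price in hour 4 must therefore grow by a factor of at least $1.25$ per block. The fleet efficiency nevertheless stays at $30/38.75\approx77\%$.

For the two devices in the case study of [1], with efficiencies $0.64$ and $0.7744$, Theorem 1 guarantees $31.7\%$ from a common initial SOC. For five devices of efficiency $0.9$, the worst cases are $38.7\%$ for a matched fleet and $3.8\%$ under partial availability.

## VI. CONCLUSIONS

We determined the worst-case round-trip efficiency of an optimally coordinated storage fleet under positive prices and a common initial SOC. The number of losses in the worst case is $2M-1$ for matched constant limits and $2^M-1$ for arbitrary limits, whatever the horizon. Two questions remain open: the exact constant for three or more devices with unmatched constant limits, and whether the additive terms for unequal initial SOCs can be removed.

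## APPENDIX A
## PROOF OF THEOREM 1

For a function $F$ on sets of devices and $i\notin S$, write $S+i=S\cup\{i\}$ and

$$y_i(S)=\frac{F(S+i)-F(S)}{K_i}.$$

Taking such increments along an ordering is the classical construction of Shapley [10] and Lovász [11]. What is needed here is a function whose increments are separated by the loss factors but have a small total spread.

*Lemma 4:* There exist $F:2^{\mathcal M}\to\mathbb R$ and $\Lambda\in[1,1/\rho_{\exp}]$ such that, for all $S$ and all distinct $i,j\notin S$,

$$1\le\eta_iy_i(S),\qquad y_i(S)\le\Lambda,\tag{14}$$

$$y_i(S)\le\eta_jy_j(S+i).\tag{15}$$

Here (14) is required for every $i\notin S$.

*Proof:* We build $F$ on the subsets of a growing set $\mathcal B$. Besides (14) and (15) within $\mathcal B$, we maintain numbers $u,v\ge0$ such that

$$v\,y_i(S)\le F(S+i),\qquad F(S)\le u\,\eta_iy_i(S),\tag{16}$$

$$v\le F(S)\le\Lambda u,\qquad v\le u\le\Lambda v,\tag{17}$$

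$$u\le\eta_jv+K_j\qquad\forall j\notin\mathcal B.\tag{18}$$

We start from $\mathcal B=\emptyset$, $F(\emptyset)=u=v=0$, and $\Lambda=1$. Each step consists of a shift and an extension.

*Shift.* For $\theta\ge0$, replace $(F,u,v)$ by $(F+\theta,\ u+\theta,\ v+\theta/\Lambda)$. The $y_i(S)$ do not change. Relation (16) is preserved because of (14), and (17) because $\Lambda\ge1$. Since $\eta_j/\Lambda<1$, there is a smallest $\theta$ for which (18) becomes an equality for some $m\notin\mathcal B$. After this shift, (14)–(18) hold and $u=\eta_mv+K_m$. In particular $u>0$, and $v>0$ by (17).

*Extension.* Put $r=u/(\eta_mv)$. By (17), $1<r\le\Lambda/\eta_m$. Add $m$ to $\mathcal B$ by defining $F(S+m)=rF(S)$, and replace $\Lambda$ by $r\Lambda$. Since $(r-1)/K_m=1/(\eta_mv)$, for $S$ not containing $m$ we have

$$y_i(S+m)=r\,y_i(S),\qquad y_m(S)=\frac{F(S)}{\eta_mv}=\frac{rF(S)}{u}.\tag{19}$$

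Relations (14)–(16) with $i,j\ne m$ follow by scaling, and (17) and (18) remain valid. Those involving $m$ are checked as follows, with $\Lambda$ denoting the old value.

- For (14), the bounds on $F$ in (17) give $\eta_my_m(S)=F(S)/v\ge1$ and $y_m(S)=rF(S)/u\le r\Lambda$.
- For (15), relation (16) gives $y_i(S)\le F(S+i)/v=\eta_my_m(S+i)$. It also gives $y_m(S)=rF(S)/u\le r\eta_jy_j(S)=\eta_jy_j(S+m)$.
- For (16), the inequality $v\le u$ gives $vy_m(S)\le rF(S)=F(S+m)$ and $u\eta_my_m(S)=uF(S)/v\ge F(S)$.

Each step replaces $\Lambda$ by at most $\Lambda^2/\eta_m$. If the devices are added in the order $m_1,\dots,m_M$, then finally $1/\Lambda\ge\prod_n\eta_{m_n}^{2^{M-n}}$. This product is smallest when the efficiencies are in increasing order, so $1/\Lambda\ge\rho_{\exp}$. ∎

This function is supermodular. Indeed, let

$$\Gamma=F(S+i+j)-F(S+i)-F(S+j)+F(S).$$

Applying (15) in both orders gives

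$$\Gamma\Big(\frac1{K_i}+\frac1{K_j}\Big)=y_i(S+j)+y_j(S+i)-y_i(S)-y_j(S)\ge0.\tag{20}$$

Now consider a supported schedule. In each period, order the devices by increasing $\mu_{i,t}$, breaking ties by index. Let $S_{i,t}$ be the set of predecessors of $i$, and put

$$y_{i,t}=y_i(S_{i,t}),\qquad g_{i,t}=K_iy_{i,t}.$$

Chaining (15) shows that $y_{i,t}\le\eta_jy_{j,t}$ whenever $i$ precedes $j$. If $i$ discharges while $j$ charges, then $\mu_{i,t}\le\lambda_t\le\eta_j\mu_{j,t}<\mu_{j,t}$, so $i$ does precede $j$.

Let $\pi_t$ be the largest of $1$ and the values $y_{i,t}$ of the discharging devices. By (14) and the previous paragraph, $1\le\pi_t\le\Lambda$, and $\pi_t\le\eta_jy_{j,t}$ for every charging device $j$. Hence every device satisfies

$$\pi_tp_{i,t}\ge y_{i,t}(p^+_{i,t}-\eta_ip^-_{i,t})=-g_{i,t}(z_{i,t}-z_{i,t-1}).$$

Summing over devices and periods, and then summing by parts, gives

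$$\Lambda R-A\ \ge\ \sum_t\pi_ts_t\ \ge\ \sum_{t<T}(g_{t+1}-g_t)'z_t+(g_1-g_T)'z_0,\tag{21}$$

where $g_t,z_t\in\mathbb R^M$.

We claim that each term of the sum over $t<T$ is nonnegative. Pass from the order of period $t$ to that of period $t+1$ by adjacent transpositions, exchanging only pairs whose relative order differs in the two periods. Suppose that a transposition moves $i$ from just before $j$ to just after it. Then $\mu_{i,t}\le\mu_{j,t}$ and $\mu_{i,t+1}\ge\mu_{j,t+1}$. These are not both equalities, because ties are broken consistently. So $\mu_i$ has risen or $\mu_j$ has fallen.

By (2c), $z_{i,t}=1$ or $z_{j,t}=0$, and in either case $z_{i,t}\ge z_{j,t}$. The transposition raises $g_i$ by some $\Gamma\ge0$ as in (20), lowers $g_j$ by the same amount, and changes no other component. It contributes $\Gamma(z_{i,t}-z_{j,t})\ge0$, which proves the claim.

Finally, $\sum_ig_{i,t}=F(\mathcal M)-F(\emptyset)$ does not depend on $t$, and $0<g_{i,t}\le\Lambda K_i$. Therefore

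$$(g_1-g_T)'z_0=\sum_i(g_{i,1}-g_{i,T})(z_{i,0}-\bar z)\ge-\Lambda\sum_iK_i|z_{i,0}-\bar z|.$$

Substituting in (21) and dividing by $\Lambda$ gives (7). ∎

## APPENDIX B
## PROOF OF THEOREM 3

By Lemma 2, it suffices to construct supported schedules.

### A. Partial Availability

Number the devices so that $\eta_1\le\dots\le\eta_M$. Fix an integer $h\ge1$ and set $K_m=h^{m-1}$. Each device has both limits equal to $K_m/\eta_m$ in the periods in which it is used below, and zero otherwise.

Consider levels $0,\dots,2^M$. The first and last belong to the grid. Any other level $n$ belongs to the device $w(n)$ for which $n$ is an odd multiple of $2^{w(n)-1}$. This is the move sequence of the Tower of Hanoi [12], and device $m$ owns $2^{M-m}$ levels. Put $q_0=1$ and $q_n=q_{n-1}/\eta_{w(n)}$, so that $q_{2^M-1}=1/\rho_{\exp}$.

The schedule is built from two operations.

- *Hop $n$*, for $0\le n<2^M$, is one period with price $q_n$. The owner of level $n$ supplies energy $1/q_n$ to the owner of level $n+1$. A receiving device thereby stores $1/q_{n+1}$.
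- *A reset* of the empty device $m$ to level $n$ takes two periods. The device fills from the grid at price $\eta_m$, and then empties into the grid at price $q_n$.

For $n$ a multiple of $2^m$, define the routine $H(m,n)$ recursively. The routine $H(0,n)$ is hop $n$. For $m\ge1$, let $n^*=n+2^{m-1}$, which is a level of device $m$. Reset device $m$ to level $n^*$, and then repeat $h$ times the pair $H(m-1,n)$, $H(m-1,n^*)$.

By induction, $H(m,n)$ executes each of the hops $n,\dots,n+2^m-1$ exactly $h^m$ times, and devices $1,\dots,m$ are empty before and after it. In each repetition, device $m$ first accumulates $h^{m-1}/q_{n^*}\le K_m$ and then releases it. Hence $H(M,0)$ is a feasible schedule.

Set $\mu_m=1$ initially and in the first period of each reset. From the second period of a reset to level $n$ until the next reset, set $\mu_m=q_n$. Then $\mu_m$ falls only when the device is empty and rises only when it is full. Every charge occurs at price $\eta_m\mu_m$ and every discharge at price $\mu_m$. Thus (2) holds, and the schedule is supported.

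The first and last hops absorb $h^M$ and return $\rho_{\exp}h^M$. All other hops have $s_t=0$. Device $m$ is reset $(2h)^{M-m}$ times, so the resets return

$$\sum_m h^{m-1}(2h)^{M-m}=(2^M-1)h^{M-1}.$$

Since $A\ge h^M$, we obtain $R/A\le\rho_{\exp}+(2^M-1)/h$. Taking $h$ large proves the first claim.

### B. Matched Limits

Start with the most efficient device, which charges at price $\eta_{(M)}$ and then discharges at price $1$. It suffices to show that adding a device $k$ of efficiency $\eta$ can multiply the fleet efficiency by a factor arbitrarily close to $\eta^2$.

Take a supported schedule of an initially empty matched fleet, with injection $\hat s$ and totals $\hat A>0$ and $\hat R$. Scale its prices so that $\lambda_t\ge1/\eta$. Divide each period $t$ into $n$ subperiods of length $1/n$, keeping the price and the powers of the old devices. Attach to each subperiod a pulse of length $1/n^2$, during which the old devices are idle. The new device operates as follows.

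- If $\hat s_t<0$, the pulse comes first and has price $\eta\lambda_t$. Device $k$ draws energy $|\hat s_t|/(n\eta)$ during the pulse, and then discharges at power $|\hat s_t|$ during the subperiod.
- If $\hat s_t\ge0$, the pulse comes last and has price $\lambda_t/\eta$. Device $k$ charges at power $\hat s_t$ during the subperiod, and releases energy $\eta\hat s_t/n$ during the pulse.

Give device $k$ the capacity $K_k=\max_t|\hat s_t|/n$ and sufficiently large constant limits satisfying (8). Take $1/n^2$ as the new period length. The schedule is feasible, and its injection $s$ vanishes outside the pulses. Therefore

$$A=\hat A/\eta,\qquad R=\eta\hat R.\tag{22}$$

This schedule is nearly a best response to the new prices. To see this, use the bound (3), with its first sum weighted by the period length.

For an old device, keep $\mu_{i,t}$ throughout the subperiods and pulses derived from period $t$. Its profit is unchanged. The bound exceeds that profit only through the pulses, whose total length is $T/n$.

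For device $k$, use $\mu=\lambda_t$ if $\hat s_t<0$, and $\mu=\lambda_t/\eta$ otherwise. Its profit is zero. The first sum in (3) vanishes, and the remaining terms are $O(K_k)$. The fleet's profit is thus within $O(1/n)$ of its maximum, where the constant depends only on the old instance and on $\eta$.

Among all feasible schedules whose injection satisfies $\tilde s\ge s$, choose one that maximizes $\sum_t\tilde s_t$. All new prices are at least $1$, so the total energy in $\tilde s-s$ is $O(1/n)$. The totals in (22) therefore change by $O(1/n)$.

Let $\nu\ge0$ be optimal multipliers of the constraints $\tilde s\ge s$ in this linear program. The chosen schedule maximizes $\sum_t(1+\nu_t)\tilde s_t$ subject to the device constraints alone, so it is supported. This last step is the argument of Isermann [13]. As $n\to\infty$, the efficiency of the schedule tends to $\eta^2\hat R/\hat A$. Rescaling time restores unit periods and preserves (8). Adding the $M-1$ remaining devices in turn proves the second claim. ∎
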